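# Disentangling Interactions and Dependencies with a Single Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Two groups of features can explain more or less variance together than the sum of what they explain separately. The DIP decomposition of König, Günther, and von Luxburg splits this difference into an interaction surplus, a cross-predictability, and a covariance. Its original proof develops three auxiliary results, expands three variances, and cancels terms. In this note, we give a proof that needs no auxiliary result and no cancellation of second moments. We write down a linear identity between random variables and take its covariance with the optimal predictor. One side becomes the quantity to be decomposed, and the other lists the terms of the decomposition. We also shorten the proof that the decomposition is unique, using one necessary and sufficient condition in place of three sufficient ones.

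## 1 INTRODUCTION

| $\operatorname{Cov}$ | $h$ | $-a'$ | $-b'$ |
|:-:|:-:|:-:|:-:|
| $h$ | $\operatorname{Var}(h)$ | $0$ | $0$ |
| $a$ | $0$ | $-\operatorname{Var}(a')$ | $-\operatorname{Cov}(a,b)$ |
| $b$ | $0$ | $-\operatorname{Cov}(a,b)$ | $-\operatorname{Var}(b')$ |

**Figure 1: The decomposition as one covariance.** The optimal predictor consists of a pure interaction $h$ and main effects $a,b$. A prime denotes the best prediction of a main effect from the other group. The cooperative impact is the covariance of $h+a+b$ with $h-a'-b'$, that is, the sum of the table. The nonzero entries are exactly the terms of DIP.

A feature importance score reports how much a feature helps to predict a target, but not why. The feature may be informative by itself, it may matter through an interaction, or its role may change because other features depend on it. König et al. (2025) separate these effects for the squared loss. Their main theorem, the DIP decomposition, is an exact formula for the *cooperative impact*: the variance that two groups of features explain jointly, minus the variances that they explain alone.

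The original proof computes each of these three variances and then subtracts. We subtract first, at the level of the predictors, and pass to second moments only at the end.

A small example shows why this helps. Let $X_1,X_2$ be uniform random signs that agree with probability $3/4$, and let $Y=2X_1+2X_2+h$ with $h=1-2X_1X_2$. The best prediction from $X_1$ alone is $2X_1+X_1$: the feature's own main effect, plus its guess of the other one. Likewise, the best prediction from $X_2$ is $2X_2+X_2$. Subtracting both from $Y$ removes the main effects and leaves $h-X_2-X_1$, the interaction minus the two guesses. The same happens for every distribution (Section 4), and one covariance then gives the theorem (Figure 1 and Section 5).

**Contributions**

- We prove the DIP decomposition under its original hypotheses, directly from the basic properties of conditional expectation (Theorem 2). The entire proof is in Appendix A.1.1.
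- We recover the uniqueness statement of König et al. by a short argument that treats discrete and continuous features together (Proposition 5).

## 2 RELATED WORK

**The DIP Decomposition.** The theorem and its terminology are due to König et al. (2025), whose results we cite by their numbers in the arXiv version. Theirs is the only earlier proof that we know. Equations (1) and (2) below also occur in that proof, as consequences of its auxiliary results. Our contribution is to start from (1) and to replace the variance computations by identity (3). Ontivero-Ortega et al. (2024) discuss DIP and propose a different decomposition, into unique, redundant, and synergistic parts.

**Additive Models.** Each component of an optimal additive model is the regression of its partial residual. This is the classical principle behind alternating conditional expectations and backfitting (Breiman and Friedman, 1985; Buja et al., 1989). It is our first step, and we include its one-sentence derivation.

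**Functional Decomposition.** For independent inputs, Hoeffding (1948) obtains interactions as alternating sums of conditional expectations. Up to a constant, the left side of (3) is such a sum. Chastaing et al. (2012) and Il Idrissi et al. (2023) construct decompositions for dependent inputs under conditions on the distribution. We use none of these results.

**Covariance with the Output.** Splitting a variance by taking the covariance of each summand with the total is a familiar device. It underlies the formula $R^2=\sum_i\beta_i r_i$ of standardized linear regression and the sensitivity indices of Li et al. (2010). We apply it to a difference of three predictors.

## 3 BACKGROUND

### 3.1 Notation

Let $X=(X_1,\dots,X_d)$ be the features and $Y$ a square-integrable real target, with an arbitrary joint distribution. Fix $J\subseteq D:=\{1,\dots,d\}$ and put $\bar J:=D\setminus J$. We identify a function of the features with the random variable that it defines. Equalities between random variables hold almost surely.

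A **generalized groupwise additive model (GGAM)** is a sum $a+b$, where $a$ is a square-integrable function of $X_J$ and $b$ is a square-integrable function of $X_{\bar J}$. The summands are its **main effects**. The model is **optimal** if it minimizes $\operatorname{E}((Y-a-b)^2)$ among all GGAMs.

### 3.2 Conditional Expectation and Predictive Power

Let $U$ be square-integrable and $S\subseteq D$, and let $W$ range over the square-integrable functions of $X_S$. The conditional expectation $\operatorname{E}(U\mid X_S)$ is the member of this class whose residual $U-\operatorname{E}(U\mid X_S)$ is orthogonal in $\mathcal L^2$ to every $W$. We use this defining property in two forms:

- **(C1)** $\operatorname{Cov}(U,W)=\operatorname{Cov}(\operatorname{E}(U\mid X_S),W)$. This is orthogonality to $W-\operatorname{E}(W)$.
- **(C2)** The only minimizer of $\operatorname{E}((U-W)^2)$ is $W=\operatorname{E}(U\mid X_S)$. This is Pythagoras' theorem.

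We write $f_S:=\operatorname{E}(Y\mid X_S)$ and $f:=f_D$. The tower property reads $\operatorname{E}(f\mid X_S)=f_S$.

**Definition 1 (Predictive Power and Cooperative Impact).** The predictive power of $S$ is $v(S):=\operatorname{Var}(f_S)$. The cooperative impact of the two groups is
$$\Psi(J,\bar J):=v(D)-v(J)-v(\bar J).$$

## 4 SUBTRACTING THE PREDICTORS REMOVES THE MAIN EFFECTS

In this section, we explain the idea of the proof. Let $a+b$ be an optimal GGAM, and set
$$h:=f-a-b,\qquad a':=\operatorname{E}(a\mid X_{\bar J}),\qquad b':=\operatorname{E}(b\mid X_J).$$
Thus $h$ is the pure interaction, and $a'$ and $b'$ are the guesses that each group makes of the other's main effect.

**Each Group Predicts Its Own Effect and Guesses the Other.** Neither main effect can be improved while the other is held fixed. This forces $f_J=a+b'$ and $f_{\bar J}=b+a'$. The main effects therefore drop out of the difference $f-f_J-f_{\bar J}$, which equals $h-a'-b'$.

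**Predictive Power Is a Covariance.** By (C1), we have $v(S)=\operatorname{Cov}(f,f_S)$. All three predictive powers are thus values of the same linear functional $\operatorname{Cov}(f,\cdot)$, and it suffices to evaluate that functional once, on the difference.

## 5 DISENTANGLING THE COOPERATIVE IMPACT

We now state the main theorem of König et al. (2025, Theorem 6). Our $f,a,b,h$ are their $f^*,g_J^*,g_{\bar J}^*,h^*$. The proof is in Appendix A.1.1.

**Theorem 2 (DIP Decomposition).** *For every optimal GGAM $a+b$ in $X_J$ and $X_{\bar J}$, with $h=\operatorname{E}(Y\mid X)-a-b$,*
$$\Psi(J,\bar J)=\underbrace{\operatorname{Var}(h)}_{\text{Interaction Surplus}}-\operatorname{Dep}(J,\bar J),$$
*where*
$$\operatorname{Dep}(J,\bar J):=\underbrace{\operatorname{Var}(\operatorname{E}(a\mid X_{\bar J}))+\operatorname{Var}(\operatorname{E}(b\mid X_J))}_{\text{Cross-Predictability}}+\underbrace{2\operatorname{Cov}(a,b)}_{\text{Covariance}}.$$

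As in the original, an optimal GGAM with square-integrable components is given as part of the hypothesis. We assume no density, centering, or uniqueness, and no bound on the dependence between the groups.

**Interpretation.** Figure 1 shows where each term comes from. The upper left entry is the interaction surplus. The rest of the diagonal is minus the cross-predictability, and the off-diagonal entries sum to minus the covariance term. If the groups are independent, then $a'$ and $b'$ are constant, so the last two columns vanish and $\Psi(J,\bar J)=\operatorname{Var}(h)$.

**Comparison with the Original Proof.** The original argument is also elementary, but both of its stages can be avoided.

- It first relates orthogonality to vanishing conditional means (Lemma 10), transfers optimality from $Y$ to $f$ (Lemma 11), and characterizes pure interactions through the projection onto all GGAMs (Theorem 5). We vary one main effect at a time, so (C2) suffices.
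- It then expands $v(D)$, $v(J)$, and $v(\bar J)$ into twelve terms and rewrites two of them by the law of total covariance. In the final subtraction, $\operatorname{Var}(a)$ and $\operatorname{Var}(b)$ cancel, and the coefficient of $\operatorname{Cov}(a,b)$ emerges as $2-2-2$. We expand none of the three variances, and every nonzero term that we compute appears in the result.

**Example 3 (Two Correlated Signs).** The example from the introduction is Example 9 of König et al., with the features recoded and the target centered. We have $\operatorname{E}(X_2\mid X_1)=X_1/2$ and vice versa. Hence $h=1-2X_1X_2$ has mean zero given either feature and is orthogonal to every GGAM. So $a=2X_1$ and $b=2X_2$ are optimal, with $a'=X_2$ and $b'=X_1$. Figure 1 becomes
$$\begin{pmatrix}3&0&0\\0&-1&-2\\0&-2&-1\end{pmatrix}.$$
The entries sum to $-3$, in agreement with $v(D)-v(1)-v(2)=15-9-9$.

## 6 CHARACTERIZING UNIQUENESS

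Theorem 2 holds for every optimal pair $(a,b)$. Whether its terms depend on that pair is a separate question. König et al. (2025, Theorem 12) show that main effects are unique up to constants in three settings:

1. The features are discrete, and every combination of possible values of $X_J$ and $X_{\bar J}$ has positive probability.
2. The features have a strictly positive density, and the main effects take finitely many values.
3. The features have a strictly positive density, and the main effects are continuous.

One classical condition covers all three (Florens et al., 1990). It is a standard route to identifying additive components, and it is the two-group form of Assumption 1 of Il Idrissi et al. (2023).

**Definition 4 (Measurable Separation).** The two groups are measurably separated if, whenever events $\{X_J\in A\}$ and $\{X_{\bar J}\in B\}$ agree almost surely, their probability is $0$ or $1$.

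**Proposition 5 (Uniqueness).** *In the setting of Theorem 2, the following hold.*

1. *The interaction $h$ and the quantity $\operatorname{Dep}(J,\bar J)$ are the same for all optimal pairs.*
2. *If the groups are measurably separated, every GGAM determines its main effects up to constants. In particular, the cross-predictability and the covariance are the same for all optimal pairs.*
3. *If the groups are not measurably separated, both of these terms depend on the optimal pair.*
4. *In each of the three settings above, the groups are measurably separated.*

The proof is in Appendix A.1.2.

## 7 CONCLUSION

The DIP decomposition is the identity $f-f_J-f_{\bar J}=h-a'-b'$, paired with the optimal predictor. The identity follows from the backfitting equations, and the pairing requires only the defining property of conditional expectation. The resulting split into interactions and dependencies is always unique. The finer split of the dependencies is unique exactly when the two groups share no nontrivial event.

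## A THEORY

### A.1 Proofs

#### A.1.1 Proof of Theorem 2

*Proof.* Write $a'=\operatorname{E}(a\mid X_{\bar J})$ and $b'=\operatorname{E}(b\mid X_J)$. By optimality, $a$ is a best predictor of $Y-b$ from $X_J$, so (C2) gives $a=\operatorname{E}(Y-b\mid X_J)$. Together with the same statement for $b$, this says
$$f_J=a+b',\qquad f_{\bar J}=b+a'. \tag{1}$$
Since $f=h+a+b$, it follows that
$$\operatorname{E}(h\mid X_J)=f_J-a-b'=0,\qquad \operatorname{E}(h\mid X_{\bar J})=f_{\bar J}-a'-b=0, \tag{2}$$
and
$$f-f_J-f_{\bar J}=h-a'-b'. \tag{3}$$

Take the covariance of (3) with $f$. As $\operatorname{Cov}(f,f_S)=v(S)$ by (C1), we get
$$\Psi(J,\bar J)=\operatorname{Cov}(h+a+b,\;h-a'-b').$$
Each of $a,b,a',b'$ is a function of a single group, and so is uncorrelated with $h$ by (2) and (C1). Moreover, $a'$ and $b$ are functions of $X_{\bar J}$, so (C1) with $U=a$ gives
$$\operatorname{Cov}(a,a')=\operatorname{Var}(a'),\qquad \operatorname{Cov}(a,b)=\operatorname{Cov}(a',b).$$
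The same holds with the two groups exchanged. Hence
$$\Psi(J,\bar J)=\operatorname{Var}(h)-\operatorname{Var}(a')-\operatorname{Var}(b')-2\operatorname{Cov}(a,b).\qquad\blacksquare$$

#### A.1.2 Proof of Proposition 5

*Proof.*

1. Let $\tilde h$ be the interaction of another optimal pair. Then $\delta=h-\tilde h$ is a GGAM, and by (2) it has mean zero given either group. It is therefore orthogonal to both of its own main effects, so $\operatorname{E}(\delta^2)=0$. Thus $h$ is unique, and so is $\operatorname{Dep}(J,\bar J)=\operatorname{Var}(h)-\Psi(J,\bar J)$.

2. If $a+b=\tilde a+\tilde b$, then $Z=a-\tilde a=\tilde b-b$ can be written as a function of either group. So $P(Z\le t)\in\{0,1\}$ for every $t$, and $Z$ is constant. This argument uses neither optimality nor integrability. By part 1, all optimal pairs have the same sum, and constants change no variance or covariance.

3. Let $Z$ be the indicator of an event that violates Definition 4. Then $(a+tZ,\,b-tZ)$ is an optimal pair for every $t\in\mathbb R$. The function $t\mapsto\operatorname{Cov}(a+tZ,\,b-tZ)$ is a quadratic polynomial with leading coefficient $-\operatorname{Var}(Z)\neq0$, so the covariance term varies with $t$. By part 1, the cross-predictability varies as well.

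4. In each setting, $P(X_J\in A)>0$ and $P(X_{\bar J}\in C)>0$ imply $P(X_J\in A,\,X_{\bar J}\in C)>0$. For discrete features, choose a value of positive probability in each set. For a positive density, note that $A\times C$ has positive Lebesgue measure. Now suppose that $\{X_J\in A\}$ and $\{X_{\bar J}\in B\}$ agree almost surely. Then $P(X_J\in A,\,X_{\bar J}\notin B)=0$, so $P(X_J\in A)=0$ or $P(X_{\bar J}\in B)=1$. $\qquad\blacksquare$
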